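# The Price of Learning a DAG Without Hints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin showed that a DAG on $n$ nodes can be debugged in polynomial time with $O(\log n)$ equivalence queries and requests for hints per faulty edge. We ask what the hints are worth. We give a randomized polynomial-time algorithm that learns any directed graph with $m$ edges, up to transitive equivalence, from equivalence queries and yes/no path queries. Its expected number of queries is $O(Q\log^3 n)$, where $Q=\min\{m^2,\ m\sqrt n,\ n\sqrt m\}$. Assuming that Goldreich's local pseudorandom generator attains every polynomial stretch against polynomial-size circuits, no polynomial-time algorithm improves on $Q$ by a factor $n^{\epsilon}$, at any density $m=n^\alpha$ with $0<\alpha<2$. Thus for DAGs with $n$ edges the optimal exponent is $3/2$, whereas hints or unlimited computation reduce it to $1$. Under the same assumption, hints do not change the exponent for $\alpha\ge1$ once cycles are allowed. In particular, Angluin's theorem then does not extend to the cyclic case that she left open.

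## 1 Introduction

Angluin [3,4] studied a teacher who explains its answers. Asked whether an unknown DAG has a path from $x$ to $y$, the teacher also names a node along the way. With these hints and equivalence queries, a DAG with $n$ nodes and $m$ edges can be learned in polynomial time using $O(m\log n)$ queries. Hints are not needed for polynomial learnability, even for Horn sentences [11]. Whether they are needed for a query bound near the size of the target is a different question. We answer it at every density, under a standard cryptographic assumption. Put

$$Q(n,m)=\min\{m^2,\ m\sqrt n,\ n\sqrt m\}.$$

Theorem 3 shows, with no assumption, that $O(Q(n,m)\log^3 n)$ expected queries suffice in polynomial time without hints, even if the graph has cycles. Theorem 10 shows that $Q(n,m)$ has the optimal exponent for DAGs, under the local generator assumption of Section 5.2. Theorem 11 transfers this lower bound to Angluin's own model with cycles allowed. For graphs with $n$ edges the optimal exponents of $n$ are as follows. Equivalence queries are available throughout, and the lower bounds of $3/2$ use the assumption.

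| Target | Other queries | Unlimited time | Polynomial time |
|---|---|---|---|
| DAG | hints | $1$ | $1$, by [3] |
| DAG | path queries | $1$ | $3/2$ |
| any directed graph | hints or path queries | $1$ | $3/2$ |

We know of no earlier polynomial-time algorithm that learns all sparse DAGs with $n^{2-\epsilon}$ equivalence and path queries. With path queries alone, $\Omega(n^2)$ are necessary. Better bounds are known for trees, almost-trees and orders of small width [9,17,21]. Learning linear orders from counterexamples is studied in [2].

Decatur, Goldreich and Ron [10] constructed concept classes for which efficient learners need polynomially more examples or membership queries than unrestricted ones. Daniely, Linial and Shalev-Shwartz [7] found such a gap for a natural class learned from random examples. The particular difficulty here is that the learner may ask about any pair of nodes, including the internal nodes of whatever computation we plant in the graph.

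As in [3], we write $x\rightsquigarrow y$ *in* $G$ if $G$ has a directed path, possibly of length zero, from $x$ to $y$. Graphs with the same relation $\rightsquigarrow$ are *transitively equivalent*. Logarithms are to base 2, and $[h]=\{1,\dots,h\}$.

## 2 Formulation of the problem

The learner is given an *initial graph* $G_0$ on a set $V$ of $n\ge2$ nodes. It must output a graph transitively equivalent to an unknown directed graph $G_*$ on $V$. We speak of *learning* when $G_0$ has no edges, and of *debugging* in general. We consider three types of queries.

1. An *equivalence query* submits a graph. The teacher either confirms that it is transitively equivalent to $G_*$ or returns any pair on which the two relations $\rightsquigarrow$ differ.
2. A *path query* asks whether $x\rightsquigarrow y$ in $G_*$.
3. A *request for a hint* is a path query with a fuller positive answer. This is "edge" if $(x,y)$ is an edge of $G_*$, and otherwise an interior node of some path from $x$ to $y$.

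An edge $(x,y)$ of $G_0$ is *incorrect* if $x\not\rightsquigarrow y$ in $G_*$. An edge $(x,y)$ of $G_*$ is *missing* if the correct edges of $G_0$ contain no path from $x$ to $y$.

Path queries allow any reflexive relation to serve as a hypothesis. If the relation is not transitive, three path queries on a violating triple find a pair on which it is wrong. If $G_*$ is known to be acyclic, two path queries deal similarly with a violation of antisymmetry. Otherwise we submit the relation as a graph, omitting loops. We call this *testing* the relation. A test costs at most three queries, and it either produces a counterexample or solves the problem.

Two learning algorithms are immediate. The *naive* algorithm adds each counterexample as an edge. Only $m^2$ pairs consist of the tail of an edge and the head of an edge, so it makes at most $m^2+1$ queries. The *halving* algorithm [18] tests the majority vote of all graphs with at most $m$ edges that agree with the counterexamples so far. It makes $O(m\log n)$ queries but takes exponential time.

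## 3 An informal motivation

Imagine inheriting a million software components whose dependency records have been lost. You can disturb one component and watch whether another is affected. You can also publish your best guess at the dependencies and wait for a bug report. If every failure came with a trace naming an intermediate component, Angluin's algorithm would recover the dependencies at a logarithmic cost for each.

Without traces, equally few observations still carry enough information. The trouble is to decide which of the many possible chains of dependencies accounts for them. Our algorithm makes that decision by occasionally paying for a complete investigation of one component. For a sparse system this costs about $\sqrt n$ experiments per dependency. The lower bound says that a substantially cheaper method would break a pseudorandom generator.

## 4 The algorithm

In this section $G_*$ may have cycles. At the cost of one path query per edge of $G_0$, we may suppose that $G_0$ has no incorrect edges. Let $d\ge1$ be the number of missing edges. Adding them to $G_0$ gives a graph transitively equivalent to $G_*$.

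Let $A(y)=\{x: x\rightsquigarrow y\text{ in }G_*\}$. Let $N$ be the number of nodes $y$ for which $A(y)$ differs from the corresponding set in $G_0$. The head of each missing edge is such a node, so $d\le nN$.

### 4.1 Deficient and excessive components

The algorithm has a parameter $k$ with $1\le k\le n$. It keeps a *current graph* $G$, initially $G_0$, to which only correct edges are added. It also keeps a weight $w(u,v)$, initially $1/n^2$, for each ordered pair of distinct nodes.

A *component* is a strongly connected component of $G$. Each component is contained in $A(y)$ or disjoint from it. For a component $C$ and a node $v\notin C$, let $w(C,v)=\sum_{u\in C}w(u,v)$. Between calls to subprocedures we maintain

$$w(C,v)\le 1/k. \tag{1}$$

This holds initially, since $k\le n$.

Fix a node $y$. The *load* of $C$ is $\sum_{v\in A(y)\setminus C}w(C,v)$. We call $C$

- *stranded* if $C\subseteq A(y)$, $y\notin C$, and no edge of $G$ goes from $C$ to $A(y)\setminus C$;
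- *deficient* if it is stranded and has load less than $1$;
- *excessive* if it is disjoint from $A(y)$ and has load greater than $1/4$.

Let $f(y)$ be the current number of deficient or excessive components. We show that $f(y)$ measures both the progress made by querying all of $A(y)$ and the cost of learning $A(y)$ from counterexamples. Both arguments use the doubling and elimination rules of Littlestone's Winnow [18].

### 4.2 Description of subprocedures

**The procedure *Survey*$(y)$**

1. Determine $A(y)$ by $n$ path queries.
2. For each deficient component $C$, double $w(u,v)$ for all $u\in C$ and $v\in A(y)\setminus C$.
3. Set $w(u,v)=0$ for all $u\notin A(y)$ and $v\in A(y)$.
4. While some $C$ and $v$ violate (1), ask whether a node of $C$ reaches $v$ in $G_*$. If it does, add to $G$ all edges $(u,v)$ with $u\in C$. In either case set the weights of these pairs to zero and recompute the components.

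**Lemma 1** *Let $b=1+d\lceil2\log n\rceil$. The values of $f(y)$ at the starts of all calls to Survey sum to at most $5b$. Step 4 makes at most $kb$ queries in total.*

The weight of a missing edge is never decreased before that edge is added to $G$. Let $C$ be deficient. Some path from $C$ to $y$ consists of edges of $G_0$ and missing edges. It leaves $C$ by an edge into $A(y)\setminus C$. This edge is not in $G$, so it is a missing edge. Its weight is less than 1, and step 2 doubles it.

This can happen at most $\lceil2\log n\rceil$ times to each missing edge. Hence there are at most $b-1$ deficient components over all calls. Each increases the total weight by less than 1, and the initial total is less than 1. So at most $b$ units of weight are ever created. Each excessive component removes more than $1/4$ in step 3, and each query in step 4 removes more than $1/k$. Q.E.D.

**The procedure *Sample*$(y)$**

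1. Save a copy $G_y$ of $G$.
2. Select each node $v$ independently with probability $\pi=\min\{1,(c\log n)/k\}$, where $c$ is a large constant. Ask whether each selected node is in $A(y)$.
3. Estimate the load of each component $C$ by summing $w(C,v)/\pi$ over the selected $v\in A(y)\setminus C$.
4. Set $\omega_y(u)=1$ for $u=y$ and for one node $u$ of each component with estimate at least $1/2$. Set $\omega_y(u)=1/n$ for all other nodes.

From then on we predict that $x\in A(y)$ exactly when the nodes reachable from $x$ in $G_y$ have total $\omega_y$-weight at least 1.

**The procedure *Correct*$(x,y)$**

This is called when the prediction just described is wrong. If $x\in A(y)$, it doubles $\omega_y(u)$ for every $u$ reachable from $x$ in $G_y$. Otherwise it sets these weights to zero.

**Lemma 2** *After Sample$(y)$, the expected number of calls to Correct with second argument $y$ is $O(1+f(y)\log n)$, where $f(y)$ is evaluated when Sample$(y)$ is called.*

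Call the estimates *accurate* if every load of at least 1 has estimate at least $1/2$, and every load of at most $1/4$ has estimate less than $1/2$. If $\pi=1$ the estimates are exact. Otherwise, by (1), each is a sum of independent terms bounded by $1/(c\log n)$, and its mean is the load. By Chernoff's bound the estimates are accurate with probability at least $1-n^{-2}$.

Suppose they are accurate. Since $G_y$ has only correct edges, *Correct* never decreases the weight of a node in $A(y)$. In $G_y$, every $x\in A(y)$ reaches $y$ or a stranded component. If the prediction for $x$ is negative, then $x$ reaches no node of weight at least 1, so it reaches a deficient component. Fix one node in each deficient component. Each such error doubles one of the fixed nodes while its weight is less than 1. Hence there are at most $f(y)\lceil\log n\rceil$ false negative predictions.

The total $\omega_y$-weight outside $A(y)$ is initially at most $f(y)+1$. A false negative increases it by less than 1, and a false positive decreases it by at least 1. This gives the stated bound.

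If the estimates are not accurate, the same argument applies with one fixed node in every component and gives $O(n\log n)$ errors. This case contributes $O(1)$ to the expectation. Q.E.D.

### 4.3 The main procedure

A coin toss decides when to pay for full information, as in label-efficient prediction [14].

**The procedure *Learn*$(G_0,k)$**

1. Mark every node *unopened*. For an unopened node $y$, predict $A(y)$ according to $G_0$.
2. Test the relation formed by the current predictions. If it is correct, output it and halt. Otherwise let $(x,y)$ be the counterexample.
3. If $y$ has been opened, call *Correct*$(x,y)$ and go to step 2.
4. Open $y$. With probability $1/k$, call *Survey*$(y)$ and predict $A(y)$ exactly from then on. Otherwise call *Sample*$(y)$. Go to step 2.

**Theorem 3** *There is a randomized algorithm, using equivalence and path queries and time polynomial in $n$, that always outputs a graph transitively equivalent to the directed graph $G_*$. It need not know $d$ or $m$. Its expected number of queries is*

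1. *$O(n\sqrt d\log^3n)$ if $G_0$ has no incorrect edges and $d\ge1$ edges are missing, with one further query per edge of $G_0$ if incorrect edges are possible;*
2. *$O(Q(n,m)\log^3n)$ if $G_0$ is empty and $G_*$ has $m\ge1$ edges.*

*If $G_*$ is known to be a DAG, every graph submitted is a DAG.*

Consider *Learn*$(G_0,k)$. At most $N$ nodes are opened. When $y$ is opened, $f(y)$ is determined before the coin is tossed. Lemma 1 therefore gives

$$\mathbf E\sum_{y\text{ opened}}f(y)=k\,\mathbf E\sum_{y\text{ surveyed}}f(y)\le5kb.$$

By Lemma 2 the expected number of tests is $O(N+kb\log n)$. Step 1 of *Survey* and step 2 of *Sample* together use $O((nN/k)\log n)$ expected queries. Step 4 of *Survey* uses at most $kb$. The total is

$$O\big((nN/k)\log n+kd\log^2n\big).$$

The number $\sqrt{nN/d}$ lies between 1 and $n$. Run one copy of *Learn* for each power of two $k\le n$, let the copies make queries in turn, and stop when one halts. The expected cost is $O(\sqrt{nNd}\log^3n)$.

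Since $N\le n$, the first bound follows. If $G_0$ is empty then $d\le m$ and $N\le\min\{n,m\}$. Running the naive algorithm as one more copy gives the second bound.

In every execution each copy makes $O(n^2\log n)$ tests, and all weights have $O(\log n)$ bits. So the running time is polynomial. Q.E.D.

## 5 A sparse DAG that is hard to predict

### 5.1 Some motivation

We construct a *gadget* with about $s$ nodes and edges whose transitive closure contains a table of nearly $s^2$ pseudorandom bits. In Section 6 we scatter its internal nodes among $s^2$ others. A learner that spends far fewer than $s^2$ queries on the gadget then locates only a small random fraction of them.

That fraction cannot be ignored, since each located node reveals intermediate results of the computations of many table entries. We therefore build the table in levels, in the spirit of [13], with the outputs of one level serving as seeds for the next. Each seed is used in so small a part of the graph that it is unlikely to be observed. Taking the exclusive-or of two generators at every level keeps the observed seeds from spoiling the levels above. Protection against observed wires is a theme of [1,16], but here the computation must be carried out by reachability alone.

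### 5.2 The local generator assumption

Goldreich's generator [12] is specified by a predicate $P:\{0,1\}^D\to\{0,1\}$. Let $a\in\{0,1\}^\lambda$ be a uniform secret. A *sample* is an independent uniform tuple $(i_1,\dots,i_D)$ of distinct indices, together with the label $P(a[i_1],\dots,a[i_D])$.

**Assumption.** *For every integer $C>1$ there are $D$ and $P$ such that no family of polynomial-size circuits distinguishes $\lambda^C$ samples from $\lambda^C$ uniformly labelled tuples with advantage greater than $1/3$ for infinitely many $\lambda$.*

This is the assumption used by Daniely and Vardi [8], stated for circuits in place of uniform algorithms. See [5,8] for evidence. We need a version with many independent seeds, assigned to the outputs in a pattern that we do not control.

**Lemma 4** *Under the assumption, for every integer $C_0\ge1$ there are $D$ and $P$ with the following property. For each $h$, let $\Lambda$ be a set of size at most $h^{C_0}$, let $Z$ be a set of size polynomial in $h$, and let $p_1,\dots,p_D:\Lambda\to Z$ be arbitrary maps. Choose all $a_{j,z}\in\{0,1\}^h$ and $H(\ell,j)\in[h]$ uniformly and independently. Then for large $h$, polynomial-size circuits given $H$ distinguish the bits*

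$$P\big(a_{1,p_1(\ell)}[H(\ell,1)],\dots,a_{D,p_D(\ell)}[H(\ell,D)]\big),\qquad \ell\in\Lambda,$$

*from uniform bits with advantage at most $h^{-C_0}$.*

Take $D$ and $P$ for $C=9C_0+3$, and suppose a distinguisher does better for infinitely many $h$. Put $u=\lceil h^{2/3}\rceil$ and $\lambda=D(h-u)$. Split the secret $a$ into $D$ equal parts. We use only samples whose $j$th index is in the $j$th part for every $j$. A sample has this property with probability $\Omega(1)$, and its indices are then independent and uniform in their parts.

Guess the Hamming weight $w_j$ of each part, among the values within $u/4$ of $(h-u)/2$. Also guess the position of one 0 and one 1 in each part. There are at most $h^{3D}$ guesses, and with probability $1-o(1)$ one is correct. Given a guess, we manufacture an input for the distinguisher as follows.

1. For each $(j,z)$, draw $W$ from the binomial distribution with parameters $h$ and $1/2$. Extend part $j$ by a known *pad* of $u$ bits containing $W-w_j$ ones. Apply a fresh random permutation of $[h]$, and call the resulting unknown string $a_{j,z}$.
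2. For each $\ell$ and $j$, with probability $u/h$ choose a uniform position in the pad belonging to $(j,p_j(\ell))$. In that case call slot $j$ *special* for $\ell$.
3. For each $\ell$, read fresh samples until one has, in every special slot, the guessed position of the bit found at the chosen pad position. Use its label as the output for $\ell$. Obtain $H(\ell,j)$ by applying the permutation for $(j,p_j(\ell))$ to the pad position if $j$ is special, and to the sample's index within part $j$ otherwise.

Abandon the attempt if some $W-w_j$ lies outside $[0,u]$, if some $\ell$ has more than $6C_0$ special slots, or if step 3 needs more than $h^{6C_0+1}$ samples for some $\ell$. The first event has probability $e^{-\Omega(h^{1/3})}$. The second has probability at most $h^{C_0}2^D(u/h)^{6C_0+1}=o(h^{-C_0})$. If the second does not occur, each sample is suitable with probability $\Omega(h^{-6C_0})$, so the third has probability $e^{-\Omega(h)}$.

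Fix $a$ and a correct guess. Apart from abandoned attempts, the strings $a_{j,z}$ are uniform and independent. The indices before permutation are uniform and independent of each other, of the pads, and of the permutations. Hence the manufactured input is within statistical distance $o(h^{-C_0})$ of the distribution in the lemma. If instead the labels are uniform, then for every guess it is equally close to a uniform $H$ with uniform outputs.

Manufacture $h^{2C_0+1}$ independent inputs, using at most $h^{9C_0+2}\le\lambda^C$ samples. Compare the distinguisher's acceptance frequency with the midpoint of its two acceptance probabilities. By Hoeffding's inequality this identifies either of the cases just described with error $e^{-\Omega(h)}$. Report that the samples are genuine if any guess says so. The advantage is $1-o(1)$, contrary to the assumption. Q.E.D.

### 5.3 Straight and bent pairs

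We use Behrend's spheres [6], and we move in one coordinate at a time, following Hesse [15]. In this subsection $r$, $c$ and $T$ are constants and $h$ grows.

By the pigeonhole principle, there is a set $\Sigma\subseteq\{0,\dots,h-1\}^r$ of at least $h^{r-2}/r$ vectors of equal Euclidean length. By strict convexity, if $t$ vectors of $\Sigma$ sum to $tv$ with $v\in\Sigma$, then they all equal $v$. A *line* is a member $(x,v)$ of

$$\Lambda=\{0,\dots,h-1\}^r\times\Sigma.$$

Thus $h^{2r-2}/r\le|\Lambda|\le h^{2r}$. Let $Z=\{0,\dots,(T+1)h\}^r$.

A *schedule* is a sequence of $T$ steps, each either idle or assigned to one of $c$ coordinates. A *place* is a pair $(\tau,z)$ consisting of a time $0\le\tau\le T$ and a position $z\in Z^c$. A *move* leads from a place $(\tau-1,z)$ to a place $(\tau,z')$. If step $\tau$ is idle then $z'=z$. Otherwise $z'$ is obtained by adding a vector of $\Sigma$ to the assigned coordinate.

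Consider places $(\tau,z)$ and $(\tau',z')$ with $\tau\le\tau'$. Let $t_j$ be the number of intervening steps assigned to coordinate $j$. The pair is *straight* if for each $j$ we have $z'_j-z_j=t_jv_j$ for some $v_j\in\Sigma$. It is *bent* if it is joined by a sequence of moves but is not straight.

A straight pair is joined by exactly one sequence of moves, called its *segment*. Any two places on a segment form a straight pair. Hence a sequence of moves that passes through a bent pair has bent ends.

Let $S$ be a set of *states*. A *main node* is a pair consisting of a place and a state. The next lemma makes all questions uninformative except those about straight pairs.

**Lemma 5** *One can construct in polynomial time a DAG $B$, the* frame, *that contains the main nodes and has $O(|Z|^c(|S|+|Z|))$ edges. Its nodes form $O(1)$ layers of at most $|Z|^c|S|$ nodes each, and every edge goes to a later layer. The main nodes of each time form one layer, and these layers occur in order of time. Moreover, let $J$ be any graph on the main nodes whose edges join straight pairs of distinct places. Then:*

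1. *A path in $J\cup B$ between main nodes at a straight pair of places lies in $J$ and stays on the segment.*
2. *Any other pair of nodes is joined by a path in $J\cup B$ if and only if it is joined by a path in $B$. The same is true of edges.*

For each place $p$, create nodes $p^-$ and $p^+$, with edges $p^-\to(p,a)\to p^+$ for all $a\in S$. For each move from $p$ to $q$, add the edges $p^-\to q^-$ and $p^+\to q^+$.

For each $\tau<\tau'$ and $j\in[c]$, build a *bridge* from copies $0,\dots,c$ of $Z^c$. Join $(\tau,z)^+$ to $z$ in copy 0, and join $z'$ in copy $c$ to $(\tau',z')^-$. An edge from copy $i-1$ to copy $i$ adds to coordinate $i$ any sum of $t_i$ vectors of $\Sigma$. For $i=j$, the sums $t_jv$ with $v\in\Sigma$ are forbidden. Some bridge then leads from $p^+$ to $q^-$ exactly when $(p,q)$ is bent.

For each time, list the minus nodes, the main nodes, the plus nodes, and then the layers of the bridges starting at that time. This gives the layering, and the size bounds are immediate.

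A path that leaves the main nodes can return to them only by crossing a bridge, which makes its ends bent. A path within $J$ follows a sequence of moves. This proves (1).

For (2), a path wholly within $J$ must have bent ends, so a bridge replaces it. In any other path, each maximal run of main nodes, say from place $p$ to place $q$, is followed by $q^+$ or preceded by $p^-$. We reroute that run through plus nodes or minus nodes, respectively. The claim about edges holds because $J$ joins only straight pairs. Q.E.D.

### 5.4 Detailed description of the gadget

Fix $r\ge5$, and take $D$ and $P$ from Lemma 4 with $C_0=2r^2$. We use $c=r$ coordinates. Implied constants may depend on $r$ and $D$.

A state consists of index registers $i_1,\dots,i_r\in[h]$, bit registers $e_{k,j}$ for $k\in[r]$ and $j\in[2D]$, and a result bit $e$. Each register has a default value. Choose two uniformly random functions,

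$$H:\Lambda\times[2D]\to[h],\qquad K:\{\text{places}\}\times[h]^r\to\{0,1\}.$$

The following procedure takes lines $\ell_1,\dots,\ell_r$ as input. Coordinate $k$ of the position travels along $\ell_k$. That is, if $\ell_k=(x,v)$, then after $t$ steps assigned to it this coordinate equals $x+tv$.

**The procedure *Eval*$(k)$**

If $k=0$, take one idle step and set $e=K(p,i_1,\dots,i_r)$, where $p$ is the place at which the step starts. If $k\ge1$, do the following.

1. For $j=1,\dots,2D$:
   - (a) take a step in coordinate $k$ and set $i_k=H(\ell_k,j)$;
   - (b) call *Eval*$(k-1)$;
   - (c) take an idle step and set $e_{k,j}=e$.
2. Take an idle step, set $e=P(e_{k,1},\dots,e_{k,D})\oplus P(e_{k,D+1},\dots,e_{k,2D})$, and reset $i_k$ and $e_{k,1},\dots,e_{k,2D}$ to their defaults.

The steps of *Eval*$(r)$ form a schedule of constant length $T$. Each call occupies a fixed interval of times.

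For every move and every state, the graph $J$ has an edge that performs the corresponding step. This is well defined, because a move determines the only line that its step reads. If coordinate $k$ has had $t$ earlier steps and now moves from $z_k$ by $v$, the line is $(z_k-tv,v)$. We omit the edge if this pair is not in $\Lambda$.

The *gadget* is $J\cup B$, padded with isolated nodes so that each of its $L=O(1)$ layers has exactly

$$s=|Z|^r|S|=\Theta(h^{r^2+r})$$

nodes. It has $O(sh^r)$ edges. The layers of main nodes at times 0 and $T$ are called *terminal*.

The gadget's *table* lists the result of *Eval*$(r)$ for every input. It has

$$M=|\Lambda|^r=\Omega(s^2h^{-4r})$$

entries. By Lemma 5, each entry says whether a certain fixed pair of terminal nodes is joined by a path. These are the nodes at the two ends of the input's segment, with default states except that $e=1$ at time $T$.

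### 5.5 Analysis of the gadget

Let $\rho=h^{-5r}$. In the *gadget game*, each nonterminal node is put into a set $R$ independently with probability $\rho$, and the player is given $R$. The player may make two kinds of queries.

- It may name two nodes, each terminal or in $R$. It is told whether they are joined by an edge, by a path but no edge, or by no path.
- It may propose a table. It wins if the table is correct, and otherwise it is told the first wrong entry.

Players are randomized circuits of size polynomial in $h$. The goal of this subsection is the following.

**Lemma 6** *Under the assumption, a player making at most $M/h$ queries wins the gadget game with probability $o(1)$.*

We first organize the values that *Eval* computes. A *context* of level $k$ is a tuple

$$\gamma=(\kappa;\ z_{k+1},\dots,z_r;\ i_{k+1},\dots,i_r),$$

where $\kappa$ is one of the calls to *Eval*$(k)$ in the schedule. The listed coordinates and registers do not change during $\kappa$. The result of the call depends only on $\gamma$ and $\ell_1,\dots,\ell_k$, since every other register it uses is written before it is read. Denote the result by $F(\gamma;\ell_1,\dots,\ell_k)$ and call it a *value* of level $k$. Apart from setting $e$, the call only resets the registers of levels at most $k$.

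The values of level 0 are distinct entries of $K$. The values of level $r$ form the table.

For $k\ge1$, a *block* of level $k$ is a tuple $\beta=(\gamma;\ell_1,\dots,\ell_{k-1})$, where $\gamma$ has level $k$. Its *outputs* are the values $F(\gamma;\ell_1,\dots,\ell_{k-1},\ell)$ for $\ell\in\Lambda$. Its *inputs* are the values

$$a_{j,z}[i]=F(\gamma_{j,z,i};\ell_1,\dots,\ell_{k-1}),\qquad j\in[2D],\ z\in Z,\ i\in[h].$$

Here $\gamma_{j,z,i}$ is obtained from $\gamma$ by passing to the $j$th subcall and adding $z_k=z$ and $i_k=i$. Every value of level less than $r$ is an input of exactly one block. Every value of positive level is an output of exactly one block.

The inputs with $j\le D$ form one *half* of the block, and the rest form the other. Let $p_j(\ell)$ be the position on $\ell$ during the $j$th subcall. The output for $\ell$ is

$$P\Big(\big(a_{j,p_j(\ell)}[H(\ell,j)]\big)_{j\le D}\Big)\ \oplus\ P\Big(\big(a_{j,p_j(\ell)}[H(\ell,j)]\big)_{j>D}\Big).\tag{2}$$

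The block $\beta$ is *touched* if $R$ contains a main node such that

- its time is strictly inside the interval of $\kappa$;
- its coordinates above $k$ agree with $\gamma$; and
- its coordinates below $k$ are the positions on $\ell_1,\dots,\ell_{k-1}$ at that time.

Coordinate $k$ and the state are unrestricted. Hence a block is touched with probability at most $\theta=\rho T|Z||S|=\Theta(h^{-3r})$.

**Lemma 7** *A polynomial-time procedure can answer all queries of the gadget game while consulting only $H$, the table, and inputs of touched blocks.*

Proposals need only the table. For pairs of nodes, Lemma 5 leaves only the case of main nodes at a straight pair of places, say at times $\tau<\tau'$. The segment determines a line in each coordinate that moves. If one of these is not in $\Lambda$, there is no path. Otherwise we run the program along the segment from the first node's state and compare the outcome with the second node's state. The path, if there is one, is an edge exactly when $\tau'=\tau+1$.

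In this run, we replace each maximal call contained in $[\tau,\tau']$ by a lookup of its value. The remaining steps do not read $K$. If such a call is *Eval*$(r)$, its value is in the table. Otherwise its parent call is not contained in $[\tau,\tau']$, so one of $\tau$ and $\tau'$ is strictly inside the parent's interval. The queried node at that time is nonterminal, so it is in $R$. Since it lies on the segment, it touches the block of which the required value is an input. Q.E.D.

Define *bad* blocks by induction on the level. A block is bad if it is touched, or if each of its halves contains an output of a bad block. All other blocks are *good*. This classification depends only on $R$.

**Lemma 8** *For large $h$, each block is bad with probability at most $2\theta$.*

This is clear at level 1. By induction, whether a block is bad depends only on the main nodes of $R$ at times strictly inside its call. The subcalls belonging to the two halves of a block occupy disjoint times. So the events that the two halves contain outputs of bad blocks are independent.

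Each half has $D|Z|h=O(h^{r+1})$ inputs. By the induction hypothesis, the block is bad with probability at most

$$\theta+\big(O(h^{r+1})\cdot2\theta\big)^2=\theta\big(1+O(h^{2-r})\big)\le2\theta.$$

Q.E.D.

We now prove Lemma 6. By Lemma 8 and Markov's inequality, with probability $1-o(1)$ at least half the blocks of level $r$ are good. Fix such an $R$, and list the good blocks in order of increasing level.

In experiment $t$, the outputs of the first $t$ good blocks are replaced by independent uniform bits. All other outputs are computed by (2), and queries are answered by the procedure of Lemma 7. Experiment 0 is the gadget game.

Let $\beta$ be the $t$th good block. One of its halves consists entirely of entries of $K$ or of outputs of earlier good blocks. In experiment $t-1$ these inputs are independent uniform bits. They belong to no other block, and $\beta$ is untouched. So they affect the experiment only through the corresponding term of (2).

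That term has exactly the form in Lemma 4. Given its values and its half of $H$, a polynomial-size circuit can sample everything else and run experiment $t-1$. If the values are replaced by uniform bits, the circuit runs experiment $t$. Thus the two winning probabilities differ by at most $h^{-2r^2}$.

There are $O((|Z|h)^{r-k}|\Lambda|^{k-1})=O(h^{2r(r-1)})$ blocks of level $k$. So the winning probabilities in the first and last experiments differ by $o(1)$.

In the last experiment, at least $M/2$ entries of the table are independent uniform bits. Fix the player's coins. Each query has at most $M+3$ possible answers. Over all sequences of answers, the player therefore proposes at most $(M+3)^{M/h+1}=2^{o(M)}$ different tables. Each is correct with probability at most $2^{-M/2}$, so the player wins with probability $o(1)$. Q.E.D.

## 6 Lower bounds

### 6.1 Hiding the gadgets

A *sheet* has $L$ layers of $s^2$ nodes each. We call its nodes *slots*. It carries $g_0\le s$ independent gadgets. In each layer, the nodes of these gadgets are mapped injectively to the slots. The injection is fixed and known in the two terminal layers, and is uniformly random in each of the others. Unused slots are isolated.

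The *sheet game* is played on independent sheets carrying $g$ gadgets in all, where $g$ is polynomial in $h$. The player may name any two slots of one sheet and receives the same three-way answer as before. It may also propose all $g$ tables at once. It wins if all are correct, and otherwise it is told the first wrong entry. Put

$$q=s^2h^{-6r}.$$

**Lemma 9** *Under the assumption, a player making at most $gq$ queries wins the sheet game with probability $o(1)$.*

We generate the injections gradually. Give each nonterminal slot an independent uniform *color* in $[s]$. Condition on the event $\mathcal E$ that, in every nonterminal layer of every sheet, each of the colors $1,\dots,g_0$ occurs exactly $s$ times. The slots of color $i\le g_0$ will hold the $i$th gadget of their sheet.

In one layer, the required vector of counts is the mean of a multinomial distribution. Being integral, it is a most likely vector. There are at most $(s^2+1)^{g_0}$ possible vectors, so

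$$\Pr[\mathcal E]\ge(s^2+1)^{-gL}.$$

Give each nonterminal gadget node an independent uniform *rank* in $[0,1]$. To *reveal* a slot is to disclose its color and, if the color belongs to a gadget, to assign to the slot the unassigned node of least rank in that layer of that gadget. This produces uniform injections. Terminal slots are regarded as revealed from the start, with the corresponding colors.

A query on two distinct slots that are not both revealed is handled by *comparing* their colors. If the colors differ, the answer is "no path". If they agree, we reveal both slots. We also reveal a slot as soon as it has taken part in $\lceil s/2\rceil$ comparisons. A gadget is consulted only when both queried slots have been revealed to belong to it.

We bound the number of slots revealed, much as in lower bounds for clustering with pairwise queries [19]. Fix the gadgets, the ranks and the player's coins. For the moment drop the conditioning on $\mathcal E$, and stop the process if it runs out of nodes to assign.

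Given the history and the colors of all other slots, the color of an unrevealed slot is uniform over at least $s/2$ possibilities. So each comparison finds agreement with conditional probability at most $2/s$. If $X$ is the number of agreements, then $\mathbf E\,2^X\le e^{2gq/s}$. By Jensen's inequality,

$$\mathbf E[X\mid\mathcal E]\le\log\frac{e^{2gq/s}}{\Pr[\mathcal E]}=O(gq/s+g\log s).$$

At most $2X+4gq/s$ nonterminal slots are revealed. Since $r\ge5$, the expected number per gadget is $O(q/s+\log s)=o(\rho s)$.

Choose one of the $g$ gadgets uniformly, and let $R$ be the set of its nonterminal nodes of rank at most $\rho$. Charge a query to this gadget if it is a pair query that consults the gadget, or a proposal whose first wrong entry lies in the gadget's table. By the inequalities of Markov and Chernoff, all of the following hold with probability $1-o(1)$.

- Fewer than $\rho s/2$ of its nonterminal nodes are assigned.
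- Each of its nonterminal layers has at least $\rho s/2$ nodes in $R$.
- At most $qh$ queries are charged to it.

The first two conditions imply that all of its assigned nonterminal nodes are in $R$.

A player of the gadget game can now simulate the sheet game, putting its own unknown gadget in the chosen position. It generates the colors and the other gadgets, and it draws ranks conditioned on the set $R$ it was given. It forwards the pair queries that consult its gadget. It forwards a proposed table whenever all earlier tables in the proposal are correct. It gives up if it needs a nonterminal node outside $R$, or more than $qh+1\le M/h$ queries.

This player's winning probability is at least that of the sheet player, less $o(1)$. Lemma 6 completes the proof. Q.E.D.

### 6.2 The case of DAGs without hints

**Theorem 10** *Suppose the assumption holds. Let $0<\alpha<2$, $\epsilon>0$ and $m=\lfloor n^\alpha\rfloor$. No randomized polynomial-time algorithm can, for all large $n$, learn every DAG with $n$ nodes and at most $m$ edges with probability at least $1/2$ using at most $n^{-\epsilon}Q(n,m)$ equivalence and path queries. This holds even if hypotheses may be arbitrary relations and path queries also report whether the pair is an edge.*

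Let $\sigma=\min\{\alpha,\ 1/2,\ 1-\alpha/2\}$, so that $Q(n,m)=\Theta(n^{\alpha+\sigma})$. Take $r$ to be a large constant, and let $h$ be the largest integer with $h^{r^2+2r}\le n^\sigma/\log n$. A gadget then has $o(n^\sigma)$ nodes and edges, and

$$s=n^{\sigma-O(1/r)},\qquad q=n^{2\sigma-O(1/r)}.$$

The constants in these exponents are absolute. We construct a DAG with $o(n)$ nodes and $o(m)$ edges that contains $g=n^{\alpha-\sigma-O(1/r)}$ gadgets.

Suppose first that $\alpha\le1$. Then $0\le\alpha-\sigma\le\sigma$. Use a single sheet with $g=\min\{s,\lfloor n^{\alpha-\sigma}\rfloor\}$. It has $Ls^2=o(n)$ nodes and $o(m)$ edges.

Suppose next that $\alpha>1$, so that $2\sigma=2-\alpha$. We let many sheets share nodes, in the manner of Ruzsa and Szemerédi [20]. Apply Section 5.3 a second time, with one coordinate, $L-1$ steps none of which is idle, $s^2$ states, and $h'=\lfloor n^{(\alpha-1)/r}\rfloor$ in place of $h$.

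For each line $(x,v)$ take an independent sheet carrying $s$ gadgets. Number its layers from 0, and identify layer $\tau$ with the main nodes at the place $(\tau,x+\tau v)$. Our DAG is the union of these sheets and the frame.

Two places at different times lie on at most one line. By Lemma 5, the answer for any pair of nodes is therefore either known in advance or equal to the answer for a known pair of slots in one sheet. Every pair of slots in a sheet keeps the answer that it has in that sheet.

The number of sheets lies between $n^{2\alpha-2-O(1/r)}$ and $n^{2\alpha-2}$. Since $2\alpha-2+\sigma=\alpha-\sigma$, the number $g$ has the required size and is $o(n^{\alpha-\sigma})$. There are $O(n^{\alpha-1}s^2)=o(n)$ nodes. The gadgets contribute $o(m)$ edges, and the frame contributes $O(n+n^{2\alpha-2})=o(m)$.

In either case, pad with isolated nodes to obtain $G_*$. A learning algorithm yields a player of the sheet game. Each path query needs at most one query of the game. Each hypothesis, including the final output, determines a proposal for all $g$ tables, because table entries correspond to known pairs of nodes. A wrong entry is a legal counterexample, and if no entry is wrong then the player has won.

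So the player wins with probability at least $1/2$. By Lemma 9, for large $n$ the learner's query bound exceeds

$$gq-1=n^{\alpha+\sigma-O(1/r)}.$$

Choosing $r$ large in terms of $\epsilon$ proves the theorem. Q.E.D.

By Markov's inequality, the bound also applies to the expected number of queries of an algorithm that is always correct, such as that of Theorem 3.

### 6.3 The case of graphs with cycles

**Theorem 11** *Suppose the assumption holds. For $1\le\alpha<2$, the lower bound of Theorem 10 holds for learning directed graphs with at most $m$ edges from equivalence queries and requests for hints. For $0<\alpha<1$, it holds with these queries for debugging an initial graph that has no incorrect edges and at most $m$ missing edges. In both cases the strongly connected components of the target may be limited to two nodes.*

Take the DAG of the preceding proof, before padding. Replace each node $x$ by twins $x_0$ and $x_1$, joined in both directions. Replace each edge $(x,y)$ by the four edges $(x_a,y_b)$. Then pad to $n$ nodes.

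There are $o(n)$ edges between twins and $o(m)$ other edges. If $\alpha\ge1$, the total is at most $m$ for large $n$. If $\alpha<1$, we put the edges between twins into the initial graph.

Consider a request for a hint on $(x_a,y_b)$ with $x\ne y$. One three-way query on $(x,y)$ decides whether to answer "no path" or "edge". In the remaining case we answer $x_{1-a}$, which is an interior node of a simple path from $x_a$ to $y_b$. The answers to all other requests are known in advance.

A hypothesis restricted to the nodes $x_0$ determines a proposal for the tables, and a wrong entry again gives a legal counterexample. So the learner yields a player of the sheet game exactly as before. Q.E.D.

## 7 Comments

Under the assumption, Theorem 11 answers the question at the end of [3]. With cycles, a polynomial-time debugger can be forced to spend $n^{1/2-\epsilon}$ queries per missing edge. Together with Theorem 3, it shows that $n\sqrt d$ has the optimal exponent for debugging general directed graphs with at most $d=n^\alpha$ faulty edges, where $1\le\alpha<2$, over initial graphs with at most $n\sqrt d$ edges.

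We have not determined the cost of debugging denser initial graphs that contain incorrect edges, or of debugging an arbitrary initial graph when $d$ is much smaller than $n$. We also do not know whether a deterministic algorithm can match Theorem 3.

The lower bounds must restrict computation, since the halving algorithm uses only $O(m\log n)$ queries. The local generator assumption enters only through Lemma 4. It would be interesting to know whether the existence of one-way functions is enough.
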